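# Sharp Limits of Adaptation to Sparsity via K-Level SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one fixed penalty, SLOPE attains the minimax risk $2k\log(p/k)$ at every small sparsity $k$. We determine how much of this adaptivity survives when the penalty has only $K$ levels, and we show that no convex penalty of the same complexity does asymptotically better. Complexity is measured by the *coupling number*, which counts the shared variables and linear constraints needed to write a penalty as a separable convex program. It is at most $K-1$ for $K$-level SLOPE.

We assume Gaussian noise of known variance, penalties that do not depend on the response, and $k\le s=o(p)$. Designs are nearly isometric, for example orthogonal, or i.i.d. Gaussian with $s\log p=o(n)$. Risk means the larger of the estimation and prediction risks. Over all convex penalties with coupling number at most $K-1$, the smallest worst-case ratio to the minimax risk is
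$$(1+o(1))\Big(\frac{\log p}{\log (p/s)}\Big)^{1/K},$$
uniformly in $K$, and $K$-level SLOPE attains it. If $\log(p/s)\gg\log\log p$, each such penalty is moreover asymptotically dominated by one $K$-level SLOPE at all $k\le s$ simultaneously. For orthogonal designs, we also find the exact loss in variable selection that SLOPE incurs by using $K$ levels.

## 1 Introduction

We study the linear model $y=X\beta+w$, with $X\in\mathbb R^{n\times p}$, and the estimators
$$\hat\beta\in\arg\min_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+g(b),\tag{1}$$
where $g$ is convex. The LASSO takes $g$ proportional to the $\ell_1$ norm. SLOPE [5] takes
$$g(b)=J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},\qquad \lambda_1\ge\dots\ge\lambda_p\ge0,$$
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. It is called *$K$-level* if $\lambda$ has at most $K$ distinct values.

### 1.1 Choices of penalty under unknown sparsity

A main reason to use SLOPE is that it adapts to sparsity without tuning. Su and Candès [17] proved that weights of Benjamini–Hochberg type attain the minimax risk, with the sharp constant, under orthogonal and Gaussian designs. Bellec, Lecué and Tsybakov [4] obtained the minimax rate under restricted eigenvalue conditions. For the LASSO, in contrast, the correct penalty level depends on the sparsity [3].

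General SLOPE has $p$ parameters, and this motivated the $K$-level version of Zhang and Bu [19]. Bu, Klusowski, Rush and Wu [7], building on [6], studied the case $K=2$. They found that it nearly matches general SLOPE in the trade-off between true positive proportion (TPP) and false discovery proportion (FDP). Their penalties are tuned to a given signal distribution, as are the optimal penalties of [8, 12]. This leaves open whether a few levels preserve adaptivity, and whether some other simple penalty would preserve it better.

To make the second question precise, we start from a feature of [7, Theorem 4.1]. The 2-level proximal map acts coordinatewise once a single number, the shared magnitude, is known. We compare all convex penalties whose coordinates interact through a given number of such quantities. To our knowledge, no earlier result relates adaptivity to the amount of non-separability of a penalty.

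### 1.2 Contributions and organization

Let $s=o(p)$ be the largest sparsity considered, and put $Q=\log p/\log(p/s)$. In this summary the noise is standard Gaussian and the penalty does not depend on $y$. The design is orthogonal, or i.i.d. sub-Gaussian with $s\log p=o(n)$. Risk is the larger of the estimation and prediction risks.

1. If $\log(p/s)\gg\log\log p$, every convex penalty with coupling number at most $K-1$ is asymptotically dominated by a $K$-level SLOPE at all sparsities $k\le s$ (Theorem 5.2). The penalty need not be symmetric, smooth or homogeneous.
2. The best worst-case ratio to the minimax risk in this class is $(1+o(1))Q^{1/K}$, and $K$-level SLOPE attains it (Theorem 5.3). A bounded ratio therefore needs $K\gtrsim\log Q$, which can be of order $\log\log p$.
3. If a symmetric convex penalty is sharply adaptive, its growth at infinity along $s$-sparse directions is asymptotically that of the Benjamini–Hochberg SLOPE norm (Theorem 5.5). This is a converse to [17].
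4. For orthogonal designs, we find the best worst-case value of $\mathbb E[\mathrm{FDP}+1-\mathrm{TPP}]$ for $K$-level SLOPE (Theorem 6.1). When $s\ge p^c$ for some $c>0$, minimax selection needs $K\gg\sqrt{\log p}$.

| | coupling number | best ratio to minimax risk | extra signal strength needed for selection |
|---|---|---|---|
| LASSO | $0$ | $Q$ | $\Delta_1$ |
| 2-level SLOPE | $\le1$ | $\sqrt Q$ | $\Delta_1/2$ |
| $K$-level SLOPE | $\le K-1$ | $Q^{1/K}$ | $\Delta_1/K$ |
| general SLOPE | $\le p-1$ | $1$ | $0$ |

*Table 1. Asymptotic summary, with $\Delta_1=\sqrt{2\log p}-\sqrt{2\log(p/s)}$. The last column is for orthogonal designs.*

Section 2 defines the coupling number and Section 3 gives the assumptions. Section 4 proves the structural theorem behind the lower bounds. Section 5 treats estimation and Section 6 treats selection.

## 2 K-level SLOPE and the coupling number

A *convex penalty* is a closed convex function $g:\mathbb R^p\to(-\infty,\infty]$ with $g(0)<\infty$.

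**Definition 2.1.** A convex penalty has *coupling number at most $c$* if
$$g(b)=\inf\Big\{\sum_{i=1}^p\varphi_i(b_i,\theta,\eta_i):\ \theta\in\mathbb R^{c_1},\ \eta_i\in\mathbb R^{c_2},\ \sum_{i=1}^p\eta_i=0\Big\}\tag{2}$$
for some $c_1+c_2\le c$ and closed proper convex functions $\varphi_i$. We also require that at $b=0$ the minimizers $(\theta,\eta)$ form a nonempty bounded set.

Thus $\theta$ consists of $c_1$ shared variables, and $\sum_i\eta_i=0$ consists of $c_2$ linking constraints. Apart from these, the program is separable. Some examples follow.

- Separable convex penalties, such as the weighted LASSO and the elastic net, have coupling number $0$.
- The $\ell_q$ norms have coupling number at most $1$. So do Orlicz norms $\min_{\theta\ge0}\{\theta+\theta\sum_i\psi(b_i/\theta)\}$, including Owen's reversed Huber penalty with a concomitant scale [14].
- The $k$-support norm [2] has coupling number at most $2$.
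- Coupling numbers are subadditive under sums of penalties.

**Lemma 2.2.** *$K$-level SLOPE has coupling number at most $K-1$.*

*Proof.* Let $\ell_1>\dots>\ell_K$ be the levels, and let $m_l$ be the number of weights that are at least $\ell_l$. The sum of the $m$ largest $|b_i|$ equals $\min_{\theta\ge0}\{m\theta+\sum_i(|b_i|-\theta)_+\}$. Hence
$$J_\lambda(b)=\min_{\theta\in\mathbb R_+^{K-1}}\sum_{i=1}^p\Big\{\ell_K|b_i|+\sum_{l<K}(\ell_l-\ell_{l+1})\Big[\frac{m_l\theta_l}p+(|b_i|-\theta_l)_+\Big]\Big\}.$$
At $b=0$ the only minimizer is $\theta=0$. ∎

For $K=2$, the variable $\theta$ plays the role of the shared magnitude in [7].

## 3 Sparse regression regime

We consider a sequence of problems satisfying the following assumptions.

- **(A1)** $X$ is deterministic and $w\sim N(0,I_n)$. The penalty may depend on $X$ and $s$, but not on $y$.
- **(A2)** $s\ge1$ and $s/p\to0$.
- **(A3)** For a fixed $a\in(0,1]$, some $\kappa\to0$, and all $h\in\mathbb R^p$,
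$$a\|h\|-\kappa\Big(\|h\|+\frac{\|h\|_1}{\sqrt s}\Big)\le\|Xh\|\le\|h\|+\kappa\Big(\|h\|+\frac{\|h\|_1}{\sqrt s}\Big).$$

Our constants are sharp when $a=1$. All $o(1)$ terms are uniform in $K$, in the penalty, and in $k\le s$.

**Remark 3.1.** Orthogonal designs satisfy (A3) with $a=1$ and $\kappa=0$. A design with restricted isometry constant $\delta_{2s}$ satisfies it with $a=1$ and $\kappa=\sqrt{\delta_{2s}}$, by splitting $h$ into sorted blocks of size $s$.

Now let $X=n^{-1/2}G\Sigma^{1/2}$, where $G$ has i.i.d. isotropic sub-Gaussian rows and $a^2I\preceq\Sigma\preceq I$. Apply the matrix deviation inequality [13] to $\{\|h\|\le1,\|h\|_1\le\sqrt s\}$. It gives the bounds in (A3), with probability tending to one, for $\kappa=O(\sqrt{s\log(p/s)/n})$. Our results then hold conditionally on $X$.

Write $h=\hat\beta-\beta$ for any measurable choice of minimizer in (1). Define
$$R_k(g)=\sup_{\|\beta\|_0\le k}\max\big\{\mathbb E\|h\|^2,\ \mathbb E\|Xh\|^2\big\},$$
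with $R_k=\infty$ if a minimizer fails to exist with positive probability. The two risks coincide for orthogonal designs. Put
$$L(k)=\log(p/k),\qquad M_k=2kL(k),\qquad \omega_i=\sqrt{2L(\min\{i,s\})}.$$
Under orthogonal and i.i.d. Gaussian designs, $M_k$ is the asymptotic minimax benchmark [10, 17]. The *price of adaptation* of $g$ is
$$\rho(g)=\max_{1\le k\le s}R_k(g)/M_k .$$
Note that $Q=\omega_1^2/\omega_s^2$. Since $k!\ge(k/e)^k$,
$$\sum_{i\le k}\omega_i^2\le2k\log(ep/k)=(1+o(1))M_k\qquad(k\le s).\tag{3}$$

## 4 The K levels inside a coupled penalty

The risk of any penalty with $K-1$ couplings is bounded below by the squared bias of a $K$-level weight sequence.

**Theorem 4.1.** *Assume (A1)–(A3), and let $g$ have coupling number at most $K-1$. There is a non-decreasing map $\nu:\{1,\dots,s\}\to\{1,\dots,s\}$, taking at most $K$ values, such that for all $k\le s$,*
$$\nu(k)\le1+o(1)R_k(g),\qquad\sum_{i\le k}\omega_{\nu(i)}^2\le(a^{-2}+o(1))R_k(g).\tag{4}$$

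### 4.1 Main ingredients

Let $g_\infty(b)=\lim_{t\to\infty}g(tb)/t$, and define
$$B=\{v:\langle v,b\rangle\le g_\infty(b)\text{ for all }b\}.$$
This set contains every subgradient of $g$. Let $F(b_1,\dots,b_l)$ be the subset of $B$ obtained by maximizing $\langle v,b_1\rangle$, then maximizing $\langle v,b_2\rangle$ among the maximizers, and so on. We call it a *$k$-sparse face* if the supports of $b_1,\dots,b_l$ cover at most $k$ coordinates.

The first lemma says that large signals drive the estimator onto any such face.

**Lemma 4.2.** *Suppose $R_1<\infty$. Then $B$ is nonempty and compact, with support function $g_\infty$. If $F$ is a $k$-sparse face and $R_k<\infty$, there is a random vector $r=r(w)$ with $X^\top r\in F$ and $\mathbb E\|w-r\|^2\le R_k$.*

For an $s$-sparse vector $u$, take expectations in $\langle X^\top r,u\rangle=\langle w,Xu\rangle+\langle r-w,Xu\rangle$. This gives
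$$\min_{v\in F}\langle v,u\rangle\le(1+2\kappa)\|u\|\sqrt{R_k}.\tag{5}$$

The second lemma says that the face must still be wide enough to absorb the noise. Let $T_i(F)=\max_{v\in F}v_i$. Fix integers $D\to\infty$ so slowly that $\kappa D\to0$ and $\log D=o(L(s))$.

**Lemma 4.3.** *There is $a'=a-o(1)$ with the following property. In Lemma 4.2, suppose that $R_k\le DM_j$ for some $j\le s$. For every set $A$ of at least $p/3$ coordinates, the average of the $j$ largest entries of $(X^\top r)_A$ has expectation at least $a'\omega_j$. Consequently, $T_i(F)\ge a'\omega_j$ for more than $2p/3$ coordinates $i$.*

Inequality (5) and Lemma 4.3 are versions, on iterated faces, of Bellec's large signal bias and noise barrier [3]. The link between worst-case risk and distance to a subdifferential also appears in [15, 18].

The third lemma is where the coupling number enters. For distinct coordinates $i_1,i_2,\dots$, let $F_0=B$ and $F_k=F(e_{i_1},\dots,e_{i_k})$. Thus $F_k$ consists of the $v\in B$ for which $(v_{i_1},\dots,v_{i_k})$ is lexicographically maximal.

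**Lemma 4.4.** *Suppose $g$ has coupling number at most $K-1$ and $B$ is compact. There are integers $K-1\ge N_0\ge N_1\ge\dots\ge0$, with $N_k$ determined by $i_1,\dots,i_k$, such that whenever $k<m$ and $N_k=N_m$,*
$$v_{i_m}=T_{i_m}(F_k)\quad\text{for all }v\in F_m.$$

In words, new signals can be penalized less than before only when $N_k$ decreases, and this happens at most $K-1$ times. The proof uses chains of faces, a known obstruction to small lifts of convex sets [11]. Here we count only the dimensions through which coordinates interact.

### 4.2 Proof of Theorem 4.1

If $R_1=\infty$, there is nothing to prove. Otherwise, for $0\le k\le s$, let $j(k)$ be the least $j\in\{1,\dots,s\}$ with $R_k\le DM_j$. If there is none, call $k$ *saturated* and set $j(k)=s$. Then $j$ is non-decreasing and $j(k)\le1+R_k/D$.

Call a coordinate $i$ *good at time $k$* if $k$ is saturated or $T_i(F_k)\ge a'\omega_{j(k)}$. By Lemma 4.3, more than $2p/3$ coordinates are good at each time. Call $k\ge1$ a *break* if $k=1$ or $N_k<N_{k-1}$. There are at most $K$ breaks.

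Choose $i_1,\dots,i_s$ successively. Let $i_k$ be an unused coordinate that is good at time $k-1$ and, if $k\ge2$, also at the last break before $k$. This is possible because $s<p/3$. Let $k^-$ denote the last break that is at most $k$, and put $\nu(k)=j(k^-)$. Then $\nu$ is non-decreasing, has at most $K$ values, and satisfies the first bound in (4).

Suppose $k^-$ is not saturated. We claim that
$$v_{i_k}\ge a'\omega_{\nu(k)}\quad\text{on }F_k.\tag{6}$$
If $k=k^-$, then $v_{i_k}=T_{i_k}(F_{k-1})\ge a'\omega_{j(k-1)}\ge a'\omega_{j(k)}$. If $k>k^-$, Lemma 4.4 gives $v_{i_k}=T_{i_k}(F_{k^-})\ge a'\omega_{j(k^-)}$. This proves (6).

Fix $k$, and let $u=\sum\omega_{\nu(m)}e_{i_m}$, where the sum is over those $m\le k$ for which $m^-$ is not saturated. By (6), $\langle v,u\rangle\ge a'\|u\|^2$ on $F_k$. So (5) gives $\|u\|^2\le(a^{-2}+o(1))R_k$. If any terms were omitted from $u$, then $k$ is saturated, and they contribute at most $s\omega_s^2=M_s<R_k/D$ to the sum in (4). ∎

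### 4.3 Remaining lemma proofs

*Proof of Lemma 4.2.* Optimality in (1) means that $v=X^\top(w-Xh)$ belongs to $\partial g(\beta+h)$. In particular,
$$g(\beta+h)-g(0)\le\langle v,\beta+h\rangle.\tag{7}$$

Take $\beta=tu$ with $u=\pm e_i$ and $t\ge1$. Since $R_1<\infty$, Markov's inequality provides a $w$ for which $\|w\|$ and $\|h\|$ are bounded independently of $t$. Then (7) gives $g(tu+h)\le g(0)+Ct$. By convexity, $g(x(u+h/t))\le g(0)+Cx$ for $0<x\le t$. Letting $t\to\infty$ and using lower semicontinuity gives $g_\infty(u)\le C$.

The function $g_\infty$ is sublinear, so it is finite everywhere. It is therefore the support function of the nonempty compact set $B$. Also $g$ is Lipschitz, because $g(b+b')\le g(b)+g_\infty(b')$.

Let $d_F(w)$ be the distance from $w$ to the closed convex set $\{r:X^\top r\in F\}$. It suffices to prove $\mathbb Ed_F^2\le R_k$, since we can then take $r$ to be the nearest point. We use induction on the number of vectors defining $F$.

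First let $F=F(b)$, and take $\beta=tb$ with integers $t\to\infty$. Fix $w$. Along any subsequence on which $h$ is bounded, (7) gives $\langle v,b\rangle\ge g_\infty(b)-o(1)$. So all limit points of $v$ along it lie in $F(b)$. For each $\gamma>0$ it follows that
$$d_{F(b)}(w)^2\le\liminf_{t\to\infty}\big(\|Xh\|^2+\gamma\|h\|^2\big).$$
Apply Fatou's lemma and let $\gamma\downarrow0$.

For the induction step, let $F=F(b_1,\dots,b_{l+1})$ and $F^\gamma=F(b_1,\dots,b_{l-1},b_l+\gamma b_{l+1})$. For $v^\gamma\in F^\gamma$ and $v\in F$,
$$0\le\langle v-v^\gamma,b_l\rangle\le\gamma\langle v^\gamma-v,b_{l+1}\rangle.$$
Hence all limit points of $v^\gamma$ as $\gamma\downarrow0$ lie in $F$, and $d_F\le\liminf d_{F^\gamma}$. Each $F^\gamma$ is a $k$-sparse face, so Fatou's lemma completes the induction. ∎

*Proof of Lemma 4.3.* Put $m=D^2j$. On $2m$-sparse vectors, (A3) gives $(a-o(1))\|h\|\le\|Xh\|\le(1+o(1))\|h\|$. Let $U$ range over the $m$-subsets of $A$, and let $Z\sim N(0,I_p)$. By the Sudakov–Fernique inequality,
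$$\mathbb E\max_U\langle w,X1_U\rangle\ge(a-o(1))\,\mathbb E\max_U\langle Z,1_U\rangle\ge(a-o(1))\,m\omega_j.$$
For the last step, take the maximum of $Z$ in each of $m$ disjoint blocks of size $\lfloor p/(3m)\rfloor$. This suffices because $\log(p/(3m))=(1-o(1))L(j)\to\infty$.

Replacing $w$ by $r$ changes the left side by at most
$$(1+o(1))\sqrt{mDM_j}=(1+o(1))\,m\omega_j/\sqrt D.$$
The average of the $j$ largest entries is at least that of the $m$ largest, which proves the first claim. If the set $\{i:T_i(F)<a'\omega_j\}$ had at least $p/3$ elements, it would contradict that claim. ∎

*Proof of Lemma 4.4.* **Step 1: a lift of $B$.** We use two facts about recession functions of closed proper convex functions [16, Theorems 9.2 and 9.3]. Taking the recession function commutes with proper sums. It also commutes with partial minimization, provided the recession function is positive in every nonzero direction being minimized over. The boundedness condition in Definition 2.1 gives this positivity. Therefore
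$$g_\infty(b)=\inf\sum_i\psi_i(\xi_i),\qquad\psi_i=(\varphi_i)_\infty,\quad\xi_i=(b_i,\theta_i,\eta_i),$$
where the infimum is over points $\xi$, with the given $b$, of the subspace $E=\{\theta_1=\dots=\theta_p,\ \sum_i\eta_i=0\}$.

Let $\mathcal D$ be the convex cone of $\xi\in E$ at which the sum is finite. Set $\psi_i=\infty$ outside the $i$th projection of $\mathcal D$, which does not change the sum on $E$. A relative interior point of $\mathcal D$ now lies in the relative interior of $\prod_i\operatorname{dom}\psi_i$. So Fenchel duality holds with dual attainment [16, Theorem 31.1].

Consequently, $v\in B$ if and only if some $\xi^*\in E^\perp$ satisfies $\sum_i\psi_i(\xi_i)\ge\langle v,b\rangle+\langle\xi^*,\xi\rangle$ for all $\xi$. Elements of $E^\perp$ have components $(0,\zeta_i,\mu)$ with $\sum_i\zeta_i=0$. Put $C_i=\{x:\langle x,\cdot\rangle\le\psi_i\}$. Since $\psi_i(0)=0$, the set $B$ is the projection onto $v$ of
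$$\widetilde B=\Big\{x=(v,\zeta_1,\dots,\zeta_p,\mu):\ \sum_i\zeta_i=0,\ \ x_i:=(v_i,\zeta_i,\mu)\in C_i\text{ for all }i\Big\}.$$

**Step 2: definition of $N_k$.** Let $\widetilde F_k\subset\widetilde B$ be the preimage of $F_k$, and let $S_k=\{i_1,\dots,i_k\}$. Let $G_{i,k}$ be the smallest face of $C_i$ containing $\{x_i:x\in\widetilde F_k\}$, and let $V_{i,k}$ be the linear space parallel to it. If $x$ is in the relative interior of $\widetilde F_k$, then $x_i$ is in the relative interior of $G_{i,k}$ [16, Theorems 6.6, 18.1 and 18.2]. Define
$$W_k=\sum_{i\notin S_k}\{\zeta:(t,\zeta,0)\in V_{i,k}\text{ for some }t\}\subset\mathbb R^{c_1},$$
$$U_k=\operatorname{span}\{\mu(x)-\mu(x'):x,x'\in\widetilde F_k\}\subset\mathbb R^{c_2}.$$
Both subspaces decrease with $k$. Set $N_k=\dim W_k+\dim U_k\le K-1$.

**Step 3: a perturbation.** Suppose $N_k=N_m$, so that $W_k=W_m$ and $U_k=U_m$. Let $i=i_m$, and take $x'$ in the relative interior of $\widetilde F_m$. Suppose, for a contradiction, that some $x\in\widetilde F_k$ has $v_i(x)>v_i(x')$.

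We may assume $\mu(x)=\mu(x')$. Indeed, $U_k=U_m$ provides a direction $f$ parallel to $\widetilde F_m$ with $\mu(f)=\mu(x')-\mu(x)$. It has $v_i(f)=0$, because $v_i$ is constant on $F_m$. For small $\gamma>0$, replace $x$ by
$$\gamma x+(1-\gamma)\Big(x'+\frac{\gamma}{1-\gamma}f\Big)\in\widetilde F_k.$$

Now $x_i-x_i'=(t,\zeta,0)\in V_{i,k}$ with $t>0$. Hence $\zeta\in W_k=W_m$, and we can write $\zeta=\sum_{j\notin S_m}\zeta^j$ with $f_j=(t_j,\zeta^j,0)\in V_{j,m}$.

Modify $x'$ by adding $\gamma(t,\zeta,0)$ to $x'_i$ and subtracting $\gamma f_j$ from $x'_j$ for each $j\notin S_m$. This preserves $\mu$ and the constraint $\sum_j\zeta_j=0$. For small $\gamma>0$, the $i$th component stays in $C_i$ by convexity. Each other modified component stays in $G_{j,m}$, since it starts in the relative interior.

The new point therefore lies in $\widetilde B$. Its vector $v$ agrees with $v(x')$ on $S_{m-1}$ and is larger at $i_m$. This contradicts the definition of $F_m$. ∎

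## 5 The adaptation trade-off for all coupled penalties

### 5.1 Risk of SLOPE with general weights

The matching upper bounds come from the following lemma, proved in Appendix A.

**Lemma 5.1.** *Assume (A1)–(A3). For $0<\epsilon\le1$ and SLOPE weights $\lambda$, define*
$$d_i=\big((1+\epsilon)\omega_i-\lambda_i\big)_+,\qquad\Lambda_k=\Big(\sum_{i\le k}\lambda_i^2\Big)^{1/2}+\|d\|.$$
*If $\epsilon\omega_s\to\infty$ and $\kappa\Lambda_s=o(\epsilon\sqrt{M_s})$, then $R_k(J_\lambda)\le(a^{-4}+o(1))\Lambda_k^2$ for all $1\le k\le s$.*

### 5.2 Main results

**Theorem 5.2 (Domination).** *Assume (A1)–(A3), $\kappa^2Q\to0$ and $\log\log p=o(\log(p/s))$. For every convex penalty $g$ with coupling number at most $K-1$, there is a $K$-level sequence $\lambda$ such that*
$$R_k(J_\lambda)\le(a^{-6}+o(1))\,R_k(g)\qquad\text{for all }1\le k\le s.$$

*Proof.* Let $\epsilon=\big(\kappa\sqrt Q+1/\omega_s+\log\log p/L(s)\big)^{1/2}$, which tends to zero. Take $\nu$ from Theorem 4.1, extend it by $\nu(i)=\nu(s)$ for $i>s$, and put $\tau_i=(1+\epsilon)^2\omega_{\nu(i)}$.

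Let $\lambda_i$ be the smallest value of $\tau$ that is at least $\max\{\tau_i,(1+\epsilon)\omega_i\}$. If there is none, let $\lambda_i=\tau_1$. Then $\lambda$ is non-increasing and has at most $K$ levels.

The inequality $\omega_i>(1+\epsilon)\omega_j$, for $j\le s$, implies
$$i<je^{-2\epsilon L(s)}\le j/\log p.$$
So $\lambda_i\ne\tau_i$ only if $i<\nu(i)/\log p$, and $d_i>0$ only if $i<\nu(1)/\log p$. Each $\lambda_i^2$ and $d_i^2$ is $O(\log p)$. These exceptional indices therefore contribute $O(\nu(k))$ to $\sum_{i\le k}\lambda_i^2+\|d\|^2$.

Exceptional indices exist only if $\nu(k)>\log p$, and then $\nu(k)=o(R_k(g))$ by (4). The second bound in (4) now gives $\Lambda_k^2\le(a^{-2}+o(1))R_k(g)$. Finally, $\Lambda_s^2=O(s\log p)=O(QM_s)$, so Lemma 5.1 applies. ∎

**Theorem 5.3 (Price of adaptation).** *Assume (A1)–(A3), and let $K\ge1$ depend arbitrarily on $p$.*

*(i) Every convex penalty with coupling number at most $K-1$ satisfies $\rho(g)\ge(a^2-o(1))\,Q^{1/K}$.*

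*(ii) If $\kappa^2Q^{1/K}\to0$, some $K$-level SLOPE satisfies $\rho(J_\lambda)\le(a^{-4}+o(1))\,Q^{1/K}$.*

*In particular, if $a=1$ and $\kappa^2Q^{1/K}\to0$, the optimal price is $(1+o(1))Q^{1/K}$.*

*Proof.* Write $q=Q^{1/K}\ge1$.

(i) Suppose that $\rho(g)\le(1-\gamma)a^2q$ along a subsequence, for a fixed $\gamma>0$. Take $\nu$ from Theorem 4.1. Choose $0=m_0<\dots<m_{K'}=s$, with $K'\le K$, so that $\nu$ is constant on each $(m_l,m_{l+1}]$. We show by induction that, for large $p$,
$$L(m_l)>q^{-l}\log p\qquad(1\le l\le K').\tag{8}$$

Let $0\le l<K'$ and $k=m_l+1$. Then $L(k)\ge(1-o(1))q^{-l}\log p$. For $l=0$ this holds because $k=1$. For $l\ge1$ it follows from (8) and $L(k)\ge L(m_l)-\log2$. Since $q^{-l}\log p\ge qL(s)$, we also have $L(k)\ge q$.

The first bound in (4) gives $\nu(k)\le qkL(k)\le kL(k)^2$. Hence $L(\nu(k))\ge(1-o(1))L(k)$. Now apply the second bound in (4) at $m_{l+1}$, using $\nu(i)\le\nu(k)$ for $i\le m_{l+1}$. It gives
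$$L(\nu(k))\le(1-\gamma+o(1))\,q\,L(m_{l+1}).$$
The error terms are uniform in $l$, so (8) follows for $l+1$. At $l=K'$, (8) gives $L(s)>q^{-K}\log p=L(s)$, a contradiction.

(ii) We round the weights geometrically, a device also used for ordered norms in [9]. Let $\epsilon=(\kappa\sqrt q+1/\omega_s)^{1/2}$ and
$$\lambda_i=(1+\epsilon)\min\big\{\omega_1q^{-l/2}:\ 0\le l<K,\ \ \omega_1q^{-l/2}\ge\omega_i\big\}.$$
Then $\omega_i\le\lambda_i/(1+\epsilon)\le\sqrt q\,\omega_i$. So $d=0$, and $\Lambda_k^2\le(1+o(1))qM_k$ by (3). Lemma 5.1 gives the claim. ∎

**Remark 5.4.** Take an i.i.d. Gaussian design with $n\asymp p$, and let $s=\lfloor p/\log^2p\rfloor$. Then $Q\sim\log p/(2\log\log p)$. Every separable convex penalty pays at least $(1-o(1))Q$, and a second SLOPE level reduces this to $(1+o(1))\sqrt Q$. A bounded price is attainable if and only if $K\gtrsim\log\log p$. The price $1+o(1)$ is attainable if and only if $K/\log\log p\to\infty$.

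### 5.3 The shape of an adaptive penalty

The next result places no restriction on the coupling number.

**Theorem 5.5.** *Assume (A1)–(A3). Let $g$ be a convex penalty that is invariant under permutations and sign changes, with $\rho(g)\le C$ for a fixed $C$. Uniformly over $s$-sparse $b$,*
$$(a-o(1))J_\omega(b)\le g_\infty(b)\le(1+o(1))\sqrt{\rho(g)}\,J_\omega(b).$$
*In particular, if $a=1$ and $\rho(g)\to1$, then $g_\infty=(1+o(1))J_\omega$ on $s$-sparse vectors.*

For a norm, $g_\infty=g$. For any fixed nominal level, the Benjamini–Hochberg weights are $(1+o(1))\omega_i$ for $i\le s$.

*Proof.* Let $u\in\{0,\pm1\}^p$ have $k\le s$ nonzero entries. Applying (5) to $F(u)$ gives
$$g_\infty(u)\le(1+2\kappa)\sqrt{\rho}\,k\omega_k\le(1+2\kappa)\sqrt\rho\,J_\omega(u).$$
Decompose an $s$-sparse $b$ along the level sets of $|b|$ as a nonnegative combination of such vectors. The norm $J_\omega$ is additive over this decomposition and $g_\infty$ is subadditive. This proves the upper bound.

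For the lower bound, take $r$ from Lemma 4.2 with $F=B$. Let $\bar v$ be the expectation of the decreasing rearrangement of $|X^\top r|$. Symmetry and convexity give $\bar v\in B$, so $g_\infty(b)\ge\sum_i\bar v_i|b|_{(i)}$. Since $R_0\le R_1\le DM_j$ for every $j\le s$, Lemma 4.3 and (3) give
$$\sum_{i\le j}\bar v_i\ge a'j\omega_j\ge(a-o(1))\sum_{i\le j}\omega_i.$$
Summation by parts completes the proof. ∎

## 6 TPP and FDP of K-level SLOPE under unknown sparsity

In this section $X^\top X=I_p$. The FDP is the fraction of nonzero $\hat\beta_j$ for which $\beta_j=0$, with $0/0=0$. The TPP is the fraction of nonzero $\beta_j$ for which $\hat\beta_j\ne0$.

Fix $x\in\mathbb R$. Let $\Theta_k(x)$ be the set of signals with exactly $k$ nonzero entries, each of magnitude at least $\omega_k+x$. Abraham, Castillo and Roquain [1] showed that when $k\to\infty$ and $k/p\to0$, the minimax value of $\mathbb E[\mathrm{FDP}+1-\mathrm{TPP}]$ over $\Theta_k(x)$ tends to $\Phi(-x)$. Here $\Phi$ is the standard normal distribution function.

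**Theorem 6.1.** *Assume (A1), (A2) and $X^\top X=I_p$, and put $\Delta_K=(\omega_1-\omega_s)/K$. For fixed $x$, uniformly in $K$,*
$$\inf_{K\text{-level }\lambda}\ \max_{1\le k\le s}\ \sup_{\beta\in\Theta_k(x)}\mathbb E[\mathrm{FDP}+1-\mathrm{TPP}]=\Phi(\Delta_K-x)+o(1).$$

*Proof.* Write $z=X^\top y$ and $\Delta=\Delta_K$. The sorted magnitudes of $\hat\beta$ are the positive part of the non-increasing isotonic fit to $|z|_{(i)}-\lambda_i$ [5]. So the number $\hat k$ of selected variables is the first maximizer of
$$H(m)=\sum_{i\le m}(|z|_{(i)}-\lambda_i),\qquad0\le m\le p.$$
The selected set is therefore $\{j:|z_j|>T\}$, where $T=\lambda_{\min\{\hat k+1,p\}}$ is one of the levels. Selected coordinates also satisfy $|z_j|>\lambda_{\hat k}$.

*Lower bound.* Fix $\gamma>0$. For large $p$, there is a $k\le s$ such that no level lies in the interval $(\omega_k-\gamma,\ \omega_k+\Delta-4\gamma)$. If $\Delta\le3\gamma$, this interval is empty. Otherwise, if no such $k$ existed, $K$ intervals of length $\Delta-3\gamma$ would cover $\omega_1,\dots,\omega_s$. Consecutive $\omega_k$ differ by at most $1/\omega_s\le\gamma$. So $K$ intervals of length $\Delta-\gamma$ would cover $[\omega_s,\omega_1]$, which has length $K\Delta$. This is impossible.

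Give $\beta$ exactly $k$ entries equal to $\omega_k+x$. The number of null coordinates with $|z_j|>\omega_k-\gamma$ is binomial, with mean of order at least $ke^{\gamma\omega_k}/\omega_k\gg k$. Hence $\mathrm{FDP}=1-o_P(1)$ on the event $T\le\omega_k-\gamma$.

On the complementary event, $T\ge\omega_k+\Delta-4\gamma$. Then $1-\mathrm{TPP}$ is at least the fraction $Y$ of signals with $|z_j|\le\omega_k+\Delta-4\gamma$. Since $Y\le1$, the expected error is at least $\mathbb EY-o(1)=\Phi(\Delta-4\gamma-x)-o(1)$. Let $\gamma\downarrow0$.

*Upper bound.* Let $\lambda_i$ be the smallest of the numbers $\omega_1-l\Delta$, $0\le l<K$, that is at least $\omega_i$. Then $\omega_i\le\lambda_i\le\omega_i+\Delta$, and a standard normal $Z$ satisfies $\mathbb P(|Z|>\lambda_i)\le i/(p\omega_s)$.

We bound the FDP by the leave-one-out argument of [5]. The selected set is a smallest maximizer of $A\mapsto\sum_{j\in A}|z_j|-\sum_{i\le|A|}\lambda_i$. Let $\hat k_j$ be the smallest size of a maximizer among sets containing $j$. It does not depend on $z_j$, and it equals $\hat k$ when $j$ is selected. Thus
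$$\mathbb E\,\mathrm{FDP}\le\sum_{j:\beta_j=0}\mathbb E\frac{1\{|z_j|>\lambda_{\hat k_j}\}}{\hat k_j}\le\frac1{\omega_s}\to0.$$

It remains to show $\mathbb E\,\mathrm{TPP}\ge\Phi(x-\Delta)-o(1)$ along any sequence of $K$, $k$ and $\beta\in\Theta_k(x)$. This is trivial if $\Delta\to\infty$, so by passing to subsequences we may assume $\Delta$ is bounded. It then suffices to show that $T\le\omega_k+\Delta+o(1)$ with probability tending to one.

If $k$ is bounded, then $T\le\omega_1=\omega_k+o(1)$. If $k\to\infty$, let $m=\lfloor k\Phi(x-\Delta-1)/2\rfloor$. With probability tending to one, at least $m$ signals have $|z_j|>\omega_k+\Delta+1$. By (3), the average of $\lambda_1,\dots,\lambda_m$ is at most $\omega_k+\Delta+o(1)$. The same holds for the average of $\lambda_{i+1},\dots,\lambda_m$ for each $i<m$. So $H(m)>H(i)$ for all $i<m$. Therefore $\hat k\ge m$ and $T\le\lambda_m\le\omega_k+\Delta+o(1)$. ∎

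## 7 Discussion

Under the conditions of Theorem 5.3 with $a=1$, 2-level SLOPE is asymptotically the most adaptive convex penalty with one coupling. When $Q\to\infty$, however, no bounded number of couplings gives a bounded price. For orthogonal designs, selection is more demanding still. With $s=\lfloor p/\log^2p\rfloor$, sharp estimation needs $K\gg\log\log p$ levels, while sharp selection needs $K\gg\sqrt{\log p}$.

The results have three limitations.

- They concern fixed penalties. A LASSO level chosen from the response by Lepski's method attains the minimax rate [4].
- The lower bounds use unbounded signals with widely separated magnitudes. They do not settle the problem for signals of limited dynamic range.
- For non-orthogonal designs, they bound the larger of the two risks. When $\|X\|_{\rm op}$ is bounded, this also bounds the estimation risk alone, up to a constant.

Sharp constants for $a<1$, and an extension of Theorem 6.1 beyond SLOPE, remain open.

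## Appendix A. Proof of Lemma 5.1

We use the isoperimetric treatment of the noise from [4]. To retain the sharp constant, we separate the support from its complement, as in [17].

**The noise.** Each column $X_j$ has norm at most $1+2\kappa$. Put $Y_j=X_j^\top w/(1+2\kappa)$ and $\gamma=1/\omega_s$. Then $\mathbb Ee^{(1-\gamma)Y_j^2/2}\le\gamma^{-1/2}$. By Markov's inequality, $\sum_je^{(1-\gamma)Y_j^2/2}\le2p\gamma^{-1/2}$ with probability at least $1/2$. On this event,
$$(1-\gamma)|Y|_{(i)}^2\le\omega_i^2+\log(4\omega_s)\quad\text{for all }i.$$

Note that
$$\Lambda_k\ge(1+\epsilon)\Big(\sum_{i\le k}\omega_i^2\Big)^{1/2}\ge\omega_s\sqrt k.\tag{9}$$
So the hypotheses imply $\kappa+1/\omega_s=o(\epsilon)$. For large $p$, the closed set
$$\mathcal E=\{w':|X^\top w'|_{(i)}\le(1+\epsilon/2)\omega_i\text{ for all }i\}$$
therefore has Gaussian measure at least $1/2$. Let $w'$ be a nearest point of $\mathcal E$ to $w$, and let $\xi=\|w-w'\|$. Gaussian isoperimetry gives $\mathbb P(\xi>t)\le\Phi(-t)$, so every moment of $\xi$ is bounded.

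**A basic inequality.** Let $S$ be a set of size $k$ containing the support of $\beta$. Let $h^*_1\ge h^*_2\ge\cdots$ be the magnitudes of $h$ outside $S$. Assign $\lambda_1,\dots,\lambda_k$ to $S$ in the order of $|\beta|$, and the other weights to $S^c$ in the order of $|h|$. The rearrangement inequality gives
$$J_\lambda(\beta+h)\ge J_\lambda(\beta)-\Big(\sum_{i\le k}\lambda_i^2\Big)^{1/2}\|h\|+\sum_i\lambda_{k+i}h_i^*.$$
Optimality in (1) gives $\|Xh\|^2\le\langle w,Xh\rangle+J_\lambda(\beta)-J_\lambda(\beta+h)$. Also,
$$\langle w,Xh\rangle\le\xi\|Xh\|+\|X_S^\top w'\|\,\|h\|+(1+\epsilon/2)\sum_i\omega_ih_i^*.$$

The net coefficient of $h_i^*$ satisfies
$$(1+\epsilon/2)\omega_i-\lambda_{k+i}\le2(\omega_i-\omega_{k+i})+d_{k+i}-\epsilon\omega_s/2.$$
Here $\omega_i-\omega_{k+i}\le\log(1+k/i)/\omega_s$, and
$$\sum_i\log^2(1+k/i)\le k\int_0^\infty\log^2(1+1/t)\,dt=O(k).$$
Combining these bounds with the Cauchy–Schwarz inequality, we obtain for large $p$
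$$\|Xh\|^2+\tfrac12\epsilon\omega_s\|h_{S^c}\|_1\le A\|h\|+\xi\|Xh\|,\qquad A=\Lambda_k+\|X_S^\top w'\|+\sqrt k.\tag{10}$$

Since $w'\in\mathcal E$, (9) shows that $A\le3\Lambda_k$ always. We also have $\|X_S^\top w'\|\le\|X_S^\top w\|+2\xi$. Hence
$$(\mathbb EA^2)^{1/2}\le\Lambda_k+O(\sqrt k)=(1+o(1))\Lambda_k.$$

**Conclusion.** Using $A\le3\Lambda_s$ and $\xi\|Xh\|-\|Xh\|^2\le\xi^2/4$ in (10) gives
$$\frac{\|h\|_1}{\sqrt s}\le\|h\|+\frac{6\Lambda_s\|h\|+\xi^2}{\epsilon\sqrt{M_s}}.$$
Insert this in (A3). Because $\kappa\Lambda_s=o(\epsilon\sqrt{M_s})$, there is a deterministic $a''=a-o(1)$ with $a''\|h\|\le\|Xh\|+\xi^2$. Substituting in (10) gives
$$\|Xh\|^2\le(A/a''+\xi)\|Xh\|+A\xi^2/a''.$$
It follows that
$$\|Xh\|\le A/a''+\xi+\xi^2,\qquad\|h\|\le(A/a''+\xi+2\xi^2)/a''.$$
Take $L^2$ norms and use $\Lambda_k\to\infty$. Both risks are at most $(a^{-4}+o(1))\Lambda_k^2$, uniformly in $\beta$ and $k$. ∎
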